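\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact Model-Free Fixed-Time Seeking in Strongly Monotone Games with Plants in the Loop:\\ A Sharp Integral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the equilibrium of a game played through an unknown dynamic plant can be reached exactly, in a fixed time, from cost measurements alone. Under constant inputs, the distance $\rho$ of the plant from its steady state is assumed to satisfy $\dot\rho\le-\psi(\rho)$ for a known increasing rate $\psi$. The steady-state game is strongly monotone with a Lipschitz pseudogradient, and the sensitivity of the costs to the plant state grows at most linearly, all with known constants. Extremum seeking with a smooth strongly convex steady-state cost is a special case. We prove that this class of problems can be solved in fixed time if and only if
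\[
I(\psi)=\int_0^\infty\frac{1+\max\{0,\ln(1/r)\}}{\psi(r)}\,dr<\infty,
\]
and that the best worst-case settling time equals $I(\psi)$ up to factors independent of $\psi$. Thus fixed-time stability of the plant is not sufficient, but the usual two-power rates are. Sufficiency is shown with a time-varying sampled law whose switching times accumulate only at the settling time. The players share a clock and do not communicate. No small-gain condition, potential function, or bound on the initial error is needed, and the law is robust to bounded measurement noise. Necessity holds against all deterministic causal controllers. For two-power rates and fixed constants, $N$ players can settle in time $O(\ln N)$, with probing amplitudes and noise gains polynomial in $N$. This order is optimal when the sensitivity constant is large enough.
\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
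A fixed-time stable system reaches its equilibrium exactly, by a deadline that is valid for all initial conditions \cite{polyakov,lopez}. Tang, Krstic, and Poveda \cite{tang} obtained this behavior for feedback optimization and Nash equilibrium seeking with a fixed-time stable plant in the loop. Their controllers are model-based: they use the gradients of the costs and the Jacobian of the steady-state map. Their result for games also requires a potential function and a small-gain condition of the form $\mu>\sqrt N\,\Gamma$. Here $\mu$ is the curvature of the potential, $N$ is the number of players, and $\Gamma$ measures the coupling through the plant.

In extremum seeking, no model is available, and a player sees only the current value of its own cost. That value is distorted by the transient of the plant, and every attempt to learn a gradient starts a new transient. This paper asks for which plants exact fixed-time convergence is still possible, and how long it must take.

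\subsection{Literature Review}
Classical extremum seeking \cite{krsticwang} and its extension to games \cite{frihauf} converge asymptotically to a neighborhood of the equilibrium. Finite-time and fixed-time versions were developed in \cite{guay,povedaES,povedaNE}. Their guarantees are practical rather than exact. For dynamic plants, the fixed-time property in \cite{povedaES} holds after a change of time scale, and the players in \cite{povedaNE} act on a static map and exchange information over a graph. Exact convergence at a prescribed time is proved in \cite{yilmaz}, locally and for static maps; for dynamic plants that work obtains local exponential convergence. The dual-mode design of \cite{waterman} treats a class of dynamic plants through unbounded gains and averaging. Among model-based methods, \cite{tangSP} obtains fixed-time convergence by time-scale separation, \cite{mudrik} computes generalized Nash equilibria in prescribed time, and \cite{wen} obtains exponential convergence for dynamic agents under a small-gain condition. To our knowledge, no earlier work gives global and exact fixed-time convergence from cost measurements through an unknown fixed-time stable plant, or identifies the decay rates that permit it.

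Several of our tools are standard. Holding the input until the plant has nearly settled is the basis of sampled-data extremum seeking \cite{teel,khong}, and variable waiting times appear in \cite{povedateel}. We estimate derivatives by finite differences \cite{kiefer} and use the projection method for strongly monotone variational inequalities \cite{facchinei}. Probes that shrink and accelerate toward a terminal time are used in \cite{yilmaz}. Our lower bounds adapt the resisting-oracle method of \cite{nemirovsky}, including its use of directions orthogonal to past queries.

\subsection{Contributions}
All results concern the class defined by Assumptions \ref{as_plant} and \ref{as_game}: plants with a known decay rate $\psi$, and time-invariant, unconstrained, strongly monotone games with known regularity constants.
\begin{enumerate}
\item When $I(\psi)<\infty$, Theorem \ref{thm_up} gives a law that brings the actions and the plant exactly to the Nash equilibrium in a fixed time, from every initial condition. Under measurement noise, the final error is bounded in terms of the noise level, uniformly in the initial condition. The players need a common clock but no communication. The main difficulty is that a player cannot tell from its own cost how far the others are from equilibrium. We resolve it with private search intervals and a schedule that passes through all large scales in finite time.
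\item Theorem \ref{thm_iff} shows that every deterministic causal controller, even a centralized one, needs a worst-case time of order $I(\psi)$. Hence $I(\psi)<\infty$ is necessary and sufficient. This is strictly stronger than the condition $\int_0^\infty dr/\psi(r)<\infty$ that guarantees fixed-time convergence of the plant itself.
\item For the two-power rates of \cite{tang}, Theorem \ref{thm_log} gives a settling time $O(\ln N)$, at the price of probing amplitudes and noise gains polynomial in $N$. It also gives a matching lower bound when the costs may be sufficiently sensitive to the plant state.
\end{enumerate}

Section \ref{sec_pre} collects preliminaries. Sections \ref{sec_up}, \ref{sec_iff}, and \ref{sec_log} prove the three theorems, and Section \ref{sec_con} concludes. Technical lemmas are proved in the Appendix.

\section{PRELIMINARIES}\label{sec_pre}
\subsection{Notation}
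We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the $i$-th basis vector, and $\ln_+r=\max\{0,\ln r\}$. A \emph{box} is a product $X=X_1\times\dots\times X_N$ of nonempty closed intervals, and $|X_i|$ is the length of $X_i$. The projection onto a closed convex set $X$ is $\Pi_X$, and $\sat_b=\Pi_{[-b,b]}$. The class $\ck$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. For $\psi\in\ck$ and $0\le e\le r\le\infty$, let
\[
\tau(e,r)=\int_e^r\frac{ds}{\psi(s)},\qquad T_\psi=\tau(0,\infty),\qquad I(\psi)=\int_0^\infty\frac{1+\ln_+(1/s)}{\psi(s)}\,ds .
\]
A \emph{two-power rate} is a function $\psi(r)=A_1r^\alpha+A_2r^\beta$ with $A_1,A_2>0$ and $0<\alpha<1<\beta$. Every two-power rate has $I(\psi)<\infty$.

\subsection{Auxiliary Lemmas}
The first lemma is standard \cite{facchinei}.

\begin{lemma}\label{lem_vi}
Let $F:\re^N\to\re^N$ be $L$-Lipschitz and $\mu$-strongly monotone, that is, $(F(u)-F(w))^\top(u-w)\ge\mu|u-w|^2$ for all $u,w$. Let $X$ be a box and $\eta=\mu/L^2$. Then $w\mapsto\Pi_X(w-\eta F(w))$ is a contraction with factor $\sqrt{1-\mu^2/L^2}$. Its fixed point $v=v(X)$ satisfies:
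\begin{enumerate}
\item[(a)] $|v-w|\le|F(w)|/\mu$ for every $w\in X$;
\item[(b)] $F_i(v)=0$ whenever $v_i$ is an interior point of $X_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The projection is nonexpansive, and the squared Lipschitz constant of $w-\eta F(w)$ is at most $1-2\eta\mu+\eta^2L^2=1-\mu^2/L^2$. The fixed point satisfies $F(v)^\top(w-v)\ge0$ for all $w\in X$. This gives (b). It also gives $\mu|w-v|^2\le(F(w)-F(v))^\top(w-v)\le F(w)^\top(w-v)$, and hence (a).
\end{proof}

\begin{lemma}\label{lem_sum}
Let $\lambda\in(0,1)$, $0<\omega\le1\le\Omega$, $e(\delta)=\omega\min\{\delta,\delta^2\}$, and $c_\lambda=1+1/\ln(1/\lambda)$. For all $a,r>0$,
\begin{align}
\sum_{k<0}\tau\big(e(a\lambda^k),\Omega a\lambda^k\big)&\le c_\lambda\Big(1+\ln\frac\Omega\omega\Big)\int_{e(a)}^\infty\frac{1+\ln_+(1/s)}{\psi(s)}\,ds,\label{sum1}\\
S(r):=\sum_{k\ge0}\tau(0,r\lambda^k)&\le c_\lambda(1+\ln_+r)\,I(\psi).\label{sum2}
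\end{align}
\end{lemma}
\begin{proof}
We count the intervals of integration that contain a given $s>0$. An interval $[s_1,s_2]$ contains at most $c_\lambda(1+\ln(s_2/s_1))$ terms of a geometric sequence with ratio $\lambda$. In \eqref{sum1}, the $k$-th interval contains $s$ only if $s\ge e(a)$ and $s/\Omega\le a\lambda^k\le\max\{s,\sqrt s\}/\omega$. In \eqref{sum2}, it does so only if $s\le r\lambda^k\le r$. Both bounds now follow from $1+p+q\le(1+p)(1+q)$ for $p,q\ge0$.
\end{proof}

\subsection{Plants with a Known Decay Rate}
The plant is
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad x\in\re^n,\quad u\in\re^N,
\end{equation}
with $f$ continuous. Solutions need not be unique, and our guarantees apply to all of them.

\begin{assumption}\label{as_plant}
There is an $\ell$-Lipschitz map $h:\re^N\to\re^n$ such that, for all $x$ and $u$,
\[
(x-h(u))^\top f(x,u)\le-\rho\,\psi(\rho),\qquad\text{where }\rho:=|x-h(u)|\text{ and }\psi\in\ck .
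\]
\end{assumption}

We call $\rho$ the \emph{lag}. It jumps by at most $\ell|u^+-u|$ when the input jumps from $u$ to $u^+$. The plants of \cite[Assumption 3]{tang} satisfy Assumption \ref{as_plant} with a two-power rate: set the reference input equal to $u$ there, and note that continuity of $f$ forces the smaller exponent to be positive.

\begin{lemma}\label{lem_hold}
Let Assumption \ref{as_plant} hold. While $u$ is constant, solutions do not escape and the lag does not increase. If the lag is initially at most $r\le\infty$ and $\tau(e,r)<\infty$, then it is at most $e$ after time $\tau(e,r)$.
\end{lemma}
\begin{proof}
We have $\dot\rho\le-\psi(\rho)$ wherever $\rho>0$. Separate variables and integrate.
\end{proof}

\section{EXACT FIXED-TIME SEEKING WITHOUT COMMUNICATION}\label{sec_up}
\subsection{Model and Problem Statement}
Player $i\in\{1,\dots,N\}$ chooses $u_i\in\re$ and measures
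\[
y_i(t)=J_i(x(t),u(t))+d_i(t),
\]
where the noise level $\nu:=\sup_{i,t}|d_i(t)|$ is finite and unknown. The steady-state costs are $\Phi_i(u)=J_i(h(u),u)$.

\begin{assumption}\label{as_game}
Each $\Phi_i$ is differentiable in $u_i$, and the pseudogradient $F=(\partial\Phi_i/\partial u_i)_{i=1}^N$ is $\mu$-strongly monotone and $L$-Lipschitz. With $u^*$ denoting its unique zero, we have, for all $i$, $x$, and $u$,
\begin{equation}\label{sens}
|J_i(x,u)-\Phi_i(u)|\le K\,(1+|u-u^*|+\rho)\,\rho .
\end{equation}
\end{assumption}

Since $\Phi_i$ is convex in $u_i$, the point $u^*$ is the unique Nash equilibrium of the steady-state game. Inequality \eqref{sens} holds for some $K$ whenever the gradients $\nabla_xJ_i$ are Lipschitz, for instance for quadratic costs. A player with several inputs is modeled by several indices with the same cost. In particular, $J_1=\dots=J_N$ gives extremum seeking with $N$ inputs.

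We fix $0<\mu<L$, $\ell>0$, and $K>0$ throughout. Let $\cp_N(\psi)$ be the class of all problems $(f,J_1,\dots,J_N)$, of any state dimension, that satisfy Assumptions \ref{as_plant} and \ref{as_game}. The class is invariant under translations of $u$, so knowing it gives no information on the location of $u^*$.

\begin{definition}\label{def_ctrl}
A \emph{controller} is a deterministic rule that determines $u(t)$ from $t$ and the past measurements $(y(s))_{0\le s<t}$ of all players. A \emph{closed-loop solution} on $[0,t_1)$ is a measurable, locally bounded $u$, together with a solution $x$ of \eqref{plant}, that obeys this rule. A controller is \emph{admissible} for a class if, for $d=0$, every problem in the class, and every $x(0)$, closed-loop solutions exist and each of them extends to $[0,\infty)$. It \emph{settles at time $T$} if all these solutions satisfy $x(t)=h(u^*)$ and $u(t)=u^*$ for $t\ge T$. We write $T_N^*(\psi)\in[0,\infty]$ for the infimum of such $T$ over the controllers admissible for $\cp_N(\psi)$.
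\end{definition}

Definition \ref{def_ctrl} allows centralized controllers. In the law below, player $i$ uses only $y_i$, its own index, a common clock, and the data $(N,\psi,\mu,L,\ell,K)$.

The letter $C$ denotes positive numbers, possibly different at each occurrence, that depend only on $(\mu,L,\ell,K,N)$. Each of them is at most $(2N)^{m_0}$ for some $m_0$ that depends only on $(\mu,L,\ell,K)$.

\subsection{The Algorithm}
Suppose $I(\psi)<\infty$. The law has two common parameters, $a>0$ and $\zeta\in(0,1]$, and uses the constants
\begin{gather*}
\eta=\frac{\mu}{L^2},\qquad \lambda=\frac{1+\sqrt{1-\mu^2/L^2}}{2},\qquad \eps=\frac{1-\lambda}{\sqrt N},\qquad \kappa=\frac{\sqrt N L}{\mu},\qquad \theta=\frac{\eps}{12\kappa},\\
\omega=\min\Big\{1,\frac{L\eps^2\theta}{40K}\Big\},\qquad \Omega=2+6\sqrt N\ell,\qquad e(\delta)=\omega\min\{\delta,\delta^2\}.
\end{gather*}
Note that $1/2<\lambda<1$ and $\eps<1/2$, and that $1/\eps$, $\kappa$, $1/\theta$, $1/\omega$, and $\Omega$ are at most $C$.

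Player $i$ stores a base action $w_i$ and an interval $X_i\ni w_i$. Initially, $w_i=u_i(0)$ is arbitrary and $X_i=\{w_i\}$.

A \emph{round} with amplitude $b$ consists of $N+1$ consecutive holds, numbered $0,\dots,N$. Each hold is a left-open time interval on which $u$ is constant. In hold $0$, $u=w$. In hold $i$, $u=w+b\mathbf e_i$ if player $i$ takes part in the round, and $u=w$ otherwise. A player that takes part samples $y_i$ at the ends of holds $0$ and $i$, obtaining $y_i^0$ and $y_i^1$, and computes $g_i=(y_i^1-y_i^0)/b$. If the lag is at most $e$ at both samples, then \eqref{sens} and the Lipschitz property of $F$ give
\begin{equation}\label{est}
|g_i-F_i(w)|\le\frac{Lb}{2}+\frac2b\Big[K(1+|w-u^*|+b+e)\,e+\nu\Big].
\end{equation}
The \emph{update at scale $\delta$}, applied at the end of a round, is
\begin{equation}\label{update}
w_i\leftarrow w_i+\sat_{2\delta}\big(\Pi_{X_i}(w_i-\eta g_i)-w_i\big).
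\end{equation}
It keeps $w_i$ in $X_i$.

\emph{Phase 1.} Repeat the following cycle $N$ times.
\begin{enumerate}
\item \emph{Survey.} All players take part in a round with amplitude $a$ and holds of length $\tau(e(a),\infty)$. Player $i$ then extends $X_i$ by $2\sqrt N|g_i|/\mu$ at both ends.
\item \emph{Sweep.} Let $\delta_k=a\lambda^k$ and $\tau_k=\tau(e(\delta_k),\Omega\delta_k)$. For $k=\dots,-2,-1$, step $k$ starts at time $(N+1)\sum_{j<k}\tau_j$ after the survey. It is a round with amplitude $\eps\delta_k$ and holds of length $\tau_k$. Player $i$ takes part if and only if $|X_i|\ge\eps\delta_k$. If it does, it applies \eqref{update} at scale $\delta_k$.
\end{enumerate}
The starting times are finite by \eqref{sum1}. Although the schedule has no first step, nobody takes part when $k$ is sufficiently negative. The input therefore switches only finitely often in Phase 1.

\emph{Phase 2.} Set $X_i=\re$ and $\sigma_k=36\kappa\eps^{-2}a\lambda^k$. For $k=0,1,\dots$, all players take part in a round with amplitude $\zeta\eps\sigma_k$ and apply \eqref{update} at scale $\sigma_k$. Hold $0$ has length $\tau(0,\Omega\sigma_k)$, and the other holds have length $\tau(0,\ell\zeta\sigma_k)$. Because of the saturation, the base actions converge to a limit $w^\infty$. From the end of Phase 2 onward, $u=w^\infty$.

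\subsection{Main Result}
Let $E(t)=|x(t)-h(u^*)|+|u(t)-u^*|$.

\begin{thm}[Exact Fixed-Time Seeking]\label{thm_up}
Let $\psi\in\ck$ satisfy $I(\psi)<\infty$, and let $a>0$ and $\zeta\in(0,1]$. The algorithm ends at a time
\[
T\le C(1+\ln_+a)\,I(\psi)
\]
that is determined by the design data. For every problem in $\cp_N(\psi)$, every $x(0)$ and $u(0)$, and every bounded noise, all closed-loop solutions extend to $[0,\infty)$ and satisfy
\begin{align}
E(t)&\le C\big(E(0)+a+\nu/a\big)&&\text{for all }t\ge0,\label{over}\\
E(t)&\le C\big(\sqrt{\nu/\zeta}+\nu/a\big)&&\text{for all }t\ge T.\label{final}
\end{align}
In particular, without noise, $x(t)=h(u^*)$ and $u(t)=u^*$ for all $t\ge T$.
\end{thm}

\begin{proof}
\emph{Step 1: Duration.} By Lemma \ref{lem_sum}, the durations of the two phases satisfy
\begin{equation}\label{times}
T_1=N(N+1)\Big[\tau(e(a),\infty)+\sum_{k<0}\tau_k\Big]\le C\int_{e(a)}^\infty\frac{1+\ln_+(1/s)}{\psi(s)}\,ds,\qquad
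T_2=S(\Omega\sigma_0)+N\,S(\ell\zeta\sigma_0).
\end{equation}
Together with \eqref{sum2}, this gives the bound on $T=T_1+T_2$. By Lemma \ref{lem_lag} in the Appendix, the lag tends to zero as $t\uparrow T$, while $u(t)\to w^\infty$. Hence each solution extends past $T$, and Lemma \ref{lem_hold} gives $x(t)=h(w^\infty)$ for $t\ge T$.

\emph{Step 2: One cycle.} Set
\[
\Delta=a+\frac{\nu}{La},\qquad D=\frac{6\Delta}{\eps^2}.
\]
Let $w^{(m)}$ be the base point at the start of cycle $m$, and let $w^{(N+1)}$ be the base point at the end of Phase 1. Let $X^{(m)}$ be the box used in sweep $m$, and put $v^{(m)}=v(X^{(m)})$ and $G_m=\max_i|F_i(w^{(m)})|$. The boxes increase with $m$, so $w^{(m)}\in X^{(j)}$ for $m\le j\le N$. Lemma \ref{lem_vi}(a), applied to $\re^N$ and to $X^{(j)}$, gives
\begin{equation}\label{near}
|w^{(m)}-u^*|\le\frac{\sqrt N G_m}{\mu},\qquad |w^{(m)}-v^{(j)}|\le\frac{\sqrt N G_m}{\mu}\quad(m\le j\le N).
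\end{equation}
In survey $m$, the lag at the samples is at most $e(a)$, by Lemma \ref{lem_hold}. Since $e(a)\le\omega a$ and $(1+2a)e(a)\le3\omega a^2$, inequalities \eqref{est} and \eqref{near} and the choice of $\omega$ yield
\begin{equation}\label{survey}
|g_i-F_i(w^{(m)})|\le\frac{La}{2}+6K\omega a+2K\omega|w^{(m)}-u^*|+\frac{2\nu}{a}\le2L\Delta+\frac{G_m}{4}.
\end{equation}
For the sweep, Lemma \ref{lem_sweep} in the Appendix gives
\begin{equation}\label{sweep}
|w^{(m+1)}-v^{(m)}|\le\max\Big\{D,\ \frac{|v^{(m)}-u^*|}{4\kappa}\Big\}.
\end{equation}

\emph{Step 3: $N$ cycles suffice.} We claim that $G_m\le LD$ for some $m\le N+1$. Suppose not. For each $m$, choose a player $i_m$ with $|F_{i_m}(w^{(m)})|=G_m$. Since $G_m>LD>8L\Delta$, inequality \eqref{survey} gives $|g_{i_m}|>G_m/2$ in survey $m$. Player $i_m$ therefore extends its interval by more than $\sqrt NG_m/\mu$. By \eqref{near}, the coordinate $v^{(j)}_{i_m}$ is then interior to $X^{(j)}_{i_m}$ for all $m\le j\le N$. Lemma \ref{lem_vi}(b) gives
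\begin{equation}\label{free}
F_{i_m}(v^{(j)})=0\qquad(m\le j\le N).
\end{equation}
Two of the players $i_1,\dots,i_{N+1}$ coincide, say $i_m=i_{j+1}$ with $m\le j\le N$. Let $r=|w^{(j+1)}-v^{(j)}|$. By \eqref{free}, $G_{j+1}\le Lr$. By \eqref{near}, $|v^{(j)}-u^*|\le r+\kappa r\le2\kappa r$. Now \eqref{sweep} gives $r\le\max\{D,r/2\}$. Thus $r\le D$ and $G_{j+1}\le LD$, which is a contradiction.

Take $m$ with $G_m\le LD$. If $m=N+1$, then $|w^{(N+1)}-u^*|\le\kappa D$. Otherwise, \eqref{near} gives $|v^{(N)}-u^*|\le2\kappa D$, and \eqref{sweep} gives $|w^{(N+1)}-v^{(N)}|\le D$. In both cases,
\begin{equation}\label{local}
|w^{(N+1)}-u^*|\le3\kappa D=18\kappa\eps^{-2}\Delta .
\end{equation}

\emph{Step 4: Phase 2.} Let $w^k$ be the base point at the start of step $k$ of Phase 2. The saturation gives
\begin{equation}\label{tail}
|w^j-w^k|\le2\sqrt N\sum_{l\ge k}\sigma_l=2\sigma_k/\eps\qquad(k\le j\le\infty).
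\end{equation}
If $\nu>La^2$, then $a<\nu/(La)$, and \eqref{local} and \eqref{tail} give $|w^\infty-u^*|\le C\nu/a$.

Suppose instead that $\nu\le La^2$. Then $\Delta\le2a$, so $|w^0-u^*|\le\sigma_0$ by \eqref{local}. By Lemma \ref{lem_lag}, all samples in Phase 2 have zero lag. Hence \eqref{est} gives $|g_i-F_i(w^k)|\le L\eps\sigma_k$ whenever
\[
\sigma_k\ge\sigma_*:=\frac2\eps\sqrt{\frac{\nu}{L\zeta}} .
\]
For these $k$, Lemma \ref{lem_step} in the Appendix shows that $|w^k-u^*|\le\sigma_k$ implies $|w^{k+1}-u^*|\le\sigma_{k+1}$. If $\nu=0$, it follows that $w^\infty=u^*$. If $\nu>0$, we apply \eqref{tail} at the first $k$ with $\sigma_k\le\sigma_*$ and obtain $|w^\infty-u^*|\le3\sigma_*/\eps$. Since $E(t)\le(1+\ell)|w^\infty-u^*|$ for $t\ge T$, this proves \eqref{final}.

\emph{Step 5: The transient.} Let $B=E(0)+\Delta$. By \eqref{near} with $m=1$, all $v^{(j)}$ are within $CB$ of $u^*$. By \eqref{sweep}, so are all $w^{(m)}$. By \eqref{survey}, every survey has $|g_i|\le CB$, so $|X_i|\le CB$ throughout Phase 1. Thus $\delta_k\le CB$ in every step in which some player takes part. Together with \eqref{tail}, this gives $|u(t)-u^*|\le CB$ for all $t$. The initial lag is at most $CE(0)$, and Lemma \ref{lem_lag} then bounds the lag by $CB$ at all times. This proves \eqref{over}.
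\end{proof}

The bound on $T$ is the same for all $a\le1$. Without noise, the excursion caused by probing can therefore be made arbitrarily small under the same bound on the deadline.

\begin{remark}
The switching times accumulate at $T$ and nowhere else. If Phase 2 is stopped before step $k$, the input switches finitely often, and by \eqref{tail} the final action changes by at most $2\sigma_k/\eps$. Every positive accuracy is thus reached by the actions before time $T$ with finitely many switches, in the absence of noise.
\end{remark}

\subsection{An Illustrative Example}
Take any plant with a two-power rate and $h(u)=u$. For an unknown $u^*\in\re^N$ and a skew-symmetric matrix $A\ne0$, let $\tilde x=x-u^*$ and $J_i=\frac12\tilde x_i^2+\tilde x_i(A\tilde x)_i$. The pseudogradient is $F(u)=u-u^*+A(u-u^*)$. Assumption \ref{as_game} holds with $\mu=1$, $L=\sqrt{1+\|A\|^2}$, and $K=1+2\|A\|$. This game has no potential. It also violates the small-gain condition of \cite[Theorem 3]{tang}, since its feedback pseudogradient $\tilde x+A\tilde x$ has Lipschitz constant $L>\mu$ in $x$ and $\ell=1$. Theorem \ref{thm_up} applies for every $A$, with a settling time independent of $u^*$.

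\section{A NECESSARY AND SUFFICIENT CONDITION}\label{sec_iff}
We now show that $I(\psi)$ is also a lower bound, up to a constant. The reason for the logarithm is the following. At distance $r$ from the optimizer, the informative part of the cost has size $r^2$, while a transient of size $\rho$ can distort the measurement by an amount of order $\rho$. After each move of length $r$, the controller must let the lag fall far below $r$. Each small range of lags is therefore traversed logarithmically many times.

\subsection{A Family of Hard Problems}\label{sec_hard}
We may assume $\ell=1$. Indeed, under the substitution $u\mapsto\ell u$, a problem with constants
\begin{equation}\label{rescale}
\big(\mu/\ell^2,\ L/\ell^2,\ 1,\ K\min\{1,1/\ell\}\big)
\end{equation}
becomes a problem with constants $(\mu,L,\ell,K)$.

\emph{The plant.} Let $\bar\psi(r)=3\psi(2r)$, $x=(\xi,z)\in\re^N\times\re$, and
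\begin{equation}\label{hard}
\dot\xi=\bar\psi(|u-\xi|)\frac{u-\xi}{|u-\xi|},\qquad \dot z=-\bar\psi(|z|)\sgn z+\tfrac12\bar\psi(|u-\xi|),
\end{equation}
with $\dot\xi=0$ when $\xi=u$. The state $z$ is driven by the speed of $\xi$, like heat produced by motion. Let $h(u)=(u,0)$ and $P=\max\{|u-\xi|,|z|\}$. Since $\rho\le\sqrt2P$,
\[
(x-h(u))^\top f(x,u)\le-\tfrac12P\bar\psi(P)=-\tfrac32P\psi(2P)\le-\rho\psi(\rho).
\]
Thus Assumption \ref{as_plant} holds. We start at $x(0)=(0,3)$, so that $z(t)\ge0$ for all $t$.

\emph{The costs.} Fix a smooth $\chi:\re\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $q$, the Hessian of $(q^\top u)\chi(|u|^2)$ has norm at most $H=6\sup|\chi'|+4\sup|\chi''|$. Given $R_0>0$ and unit vectors $q_0,q_1,\dots$, define
\begin{gather*}
\bar\mu=\frac{\mu+L}{2},\qquad \gamma=\min\Big\{\frac14,\frac{L-\mu}{2\bar\mu H}\Big\},\qquad R_k=R_0\Big(\frac\gamma4\Big)^k,\qquad c_0=0,\qquad c_{k+1}=c_k+\gamma R_kq_k,\\
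s_k(u)=q_k^\top(u-c_k),\qquad \phi_k(u)=-\bar\mu\gamma R_k\,s_k(u)\,\chi\big(|u-c_k|^2/R_k^2\big).
\end{gather*}
The Hessian of $\phi_k$ has norm at most $(L-\mu)/2$ and is supported in the shell $R_k/2\le|u-c_k|\le R_k$. These shells are disjoint, because the ball $|u-c_{k+1}|\le R_{k+1}$ lies inside $|u-c_k|<R_k/2$. Hence
\[
\Phi^m(u)=\frac{\bar\mu}{2}|u|^2+\sum_{k<m}\phi_k(u)
\]
is $\mu$-strongly convex with an $L$-Lipschitz gradient. Near $c_m$ its gradient is $\bar\mu(u-c_m)$, so its minimizer is $c_m$. The bounds $|\phi_k|=O(R_k^2)$ and $|\nabla\phi_k|=O(R_k)$ are summable. The same conclusions on convexity, smoothness, and the minimizer therefore hold for $m=\infty$, with $c_\infty=\lim_k c_k$.

For positive functions $p_k(u)$ to be chosen later, all players receive the cost
\begin{equation}\label{cost}
J^m(x,u)=\frac{\bar\mu}{2}|u|^2+\sum_{k<m}\phi_k(u)\,\chi\big(\rho^2/p_k(u)^2\big).
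\end{equation}
Its steady-state cost is $\Phi^m$. Term $k$ of the sum vanishes unless $|u-c_k|<R_k$ and $\rho<p_k(u)$. Moreover,
\begin{equation}\label{dev}
|J^m(x,u)-\Phi^m(u)|\le\sum_{k<m:\ p_k(u)<2\rho}|\phi_k(u)| .
\end{equation}

\emph{The choice of directions.} Fix an admissible controller, and suppose that the costs \eqref{cost} satisfy \eqref{sens}. For nonincreasing numbers $0<e_k\le\min\{2,R_k\}$, let
\[
Q_k=\{(\xi,z):\ |\xi-c_k|\le2R_k,\ |z|\le e_k\}.
\]
These closed sets are nested, $x(0)\notin Q_0$, and $h(c_m)\in Q_k$ for $m\ge k$.

Suppose that $q_0,\dots,q_{k-1}$ and a closed-loop solution $\Sigma_k$ for $J^k$ on $[0,\infty)$ have been chosen. Let $t_k$ be the first time at which $\Sigma_k$ enters $Q_k$. If $t_k=\infty$, we stop. Otherwise, we will choose a unit vector $q_k$ such that
\begin{enumerate}
\item[(A)] $q_k^\top(\xi(t_k)-c_k)\le0$;
\item[(B)] term $k$ of \eqref{cost} vanishes along $\Sigma_k$ on $[0,t_k)$.
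\end{enumerate}
By (B), the restriction of $\Sigma_k$ to $[0,t_k)$ is a closed-loop solution for $J^{k+1}$. We let $\Sigma_{k+1}$ be an extension of it. By (A), $|\xi(t_k)-c_{k+1}|\ge\gamma R_k=4R_{k+1}$. Since $Q_{k+1}\subset Q_k$, the solution $\Sigma_{k+1}$ can enter $Q_{k+1}$ only after $t_k$, and only after $\xi$ has moved a distance of at least $2R_{k+1}$ from $\xi(t_k)$. Lemma \ref{lem_travel} in the Appendix then gives
\begin{equation}\label{incr}
t_{k+1}-t_k\ge\tfrac16\,\tau(2e_{k+1},2R_{k+1}).
\end{equation}
If the controller settles at time $T$, then every $t_k$ is at most $T$, because $h(c_k)\in Q_k$.

\subsection{Main Result}
\begin{thm}[Sharp Integral Condition]\label{thm_iff}
There is $c>0$, depending only on $(\mu,L,\ell,K)$, such that for every $N\ge1$ and every $\psi\in\ck$,
\[
c\,I(\psi)\le T_N^*(\psi)\le C\,I(\psi).
\]
In particular, some admissible controller settles all of $\cp_N(\psi)$ in a fixed time if and only if $I(\psi)<\infty$.

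Moreover, suppose that $\int_0^1\ln(1/r)\,dr/\psi(r)=\infty$. Then, for every admissible controller, there are a problem in $\cp_N(\psi)$ with a common $\mathcal C^1$ cost and a noise-free closed-loop solution such that $x(t)\ne h(u^*)$ for all $t\ge0$.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm_up} with $a=\zeta=1$.

For the lower bound, take $p_k=e_k=R_k^{3/2}$ with $R_0\le1$. If $p_k<2\rho$, then $|\phi_k|\le\bar\mu R_k^2\le2\bar\mu R_k^{1/2}\rho$. Since $R_{k+1}\le R_k/16$, inequality \eqref{dev} gives $|J^m-\Phi^m|\le3\bar\mu R_0^{1/2}\rho$. We fix $R_0$ so that $3\bar\mu R_0^{1/2}\le K$. Then \eqref{sens} holds for all $m\le\infty$. Term $k$ of \eqref{cost} is smooth and its gradient is uniformly $O(R_k^{1/2})$, so $J^\infty$ is $\mathcal C^1$.

If term $k$ is nonzero, then $|\xi-c_k|<R_k+p_k\le2R_k$ and $|z|<e_k$, so $x\in Q_k$. Thus (B) holds for every $q_k$, and we choose its sign to obtain (A). Summing the right-hand sides of \eqref{incr} gives
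\[
\Theta:=\frac16\sum_{k\ge1}\tau(2R_k^{3/2},2R_k)=\frac16\int_0^\infty\frac{n(r)}{\psi(r)}\,dr,\qquad n(r)=\#\{k\ge1:\ r/2\le R_k\le(r/2)^{2/3}\}.
\]
When $(r/2)^{2/3}\le R_1$, we have $n(r)\ge\ln(2/r)/(3\ln(4/\gamma))-1$. Hence there are $c'>0$ and $r_0\in(0,1)$, independent of $\psi$ and $N$, such that
\[
\Theta\ge c'\int_0^{r_0}\frac{\ln(1/r)}{\psi(r)}\,dr .
\]

Suppose that the controller settles at time $T$. Then $T\ge\sup_kt_k\ge\Theta$. We also have $T\ge T_\psi$, because the class contains the plant $\dot x=-\psi(|x|)\sgn x$ with $h=0$ and cost $\bar\mu|u|^2/2$. Therefore
\[
I(\psi)\le\big(1+\ln(1/r_0)\big)T_\psi+\Theta/c'\le T/c
\]
for a suitable $c>0$.

Finally, suppose that the integral in the second statement diverges, so that $\Theta=\infty$. If some $t_k$ is infinite, then $\Sigma_k$ never reaches $h(c_k)$, and $J^k$ is the required cost. Otherwise $t_k\to\infty$, and there is one trajectory that agrees with $\Sigma_k$ on $[0,t_k)$ for every $k$. By (B), all terms of index at least $k$ vanish along it on $[0,t_k)$. It is therefore a closed-loop solution for $J^\infty$. It stays outside $Q_k$ until time $t_k$, so it never reaches $h(c_\infty)\in\bigcap_kQ_k$.
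\end{proof}

The plant \eqref{hard} is the same for all the costs \eqref{cost}. The lower bound thus remains valid for controllers that know the plant and measure its state.

The holding times in Section \ref{sec_up} depend on $\psi$, whereas the gradient controllers of \cite{tang} need no such tuning. The next result shows that some knowledge of the speed of the plant is indispensable when only costs are measured.

\begin{prop}
Let $\psi\in\ck$. For every controller admissible for $\bigcup_{s>0}\cp_N(s\psi)$, some problem in this union has a noise-free closed-loop solution on which $u(t)$ is not eventually equal to $u^*$.
\end{prop}
\begin{proof}
Consider $\dot x=-s\psi(|x|)\sgn x$ with $h=0$, $x(0)=2$, and common cost $\bar\mu|u|^2/2$. The measurements do not involve $x$, so one input $u(\cdot)$ gives a closed-loop solution for every $s$. We may assume that $u(t)=0$ for $t\ge T$, since otherwise we are done. Choose $s$ so small that $x\ge1$ on $[0,T]$. Add $\phi_0(u)\chi(x^2)$ to the cost, with $R_0$ small enough for \eqref{sens}. The new term vanishes on $[0,T]$ because $\chi(x^2)=0$, and afterward because $\phi_0(0)=0$. The same trajectory is therefore a closed-loop solution for the new cost, whose optimizer is $c_1\ne0$.
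\end{proof}

\subsection{Examples}
For $s>0$, consider $\psi(r)=r(s+|\ln r|)^s$, which is of class $\ck$. Here $T_\psi<\infty$ if and only if $s>1$, while $I(\psi)<\infty$ if and only if $s>2$. For $1<s\le2$, every plant in the class settles in a fixed time under every constant input. Even so, each admissible controller fails to reach the equilibrium in any finite time on some problem in the class.

The logarithm also affects two-power rates. For $\psi(r)=r^{1-\vartheta}+r^{1+\vartheta}$ with $0<\vartheta<1$, the substitution $r=\exp(-t)$ gives
\[
T_\psi=\frac{\pi}{2\vartheta},\qquad I(\psi)=\frac{\pi}{2\vartheta}+\frac1{\vartheta^2}\int_0^\infty\frac{t\,dt}{2\cosh t}.
\]
In this family, the best model-free settling time is comparable to $T_\psi^2$, uniformly in $\vartheta$. A controller that knew $u^*$ would need only time $T_\psi$.

\section{GAMES WITH MANY PLAYERS}\label{sec_log}
Since the players probe one at a time, one might expect the settling time to grow at least linearly in $N$. A two-power plant, however, responds quickly both to very large and to very small moves. Phase 1 can be run at a large scale and the probes of Phase 2 at a small one, so that both take little time.

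\begin{thm}[Logarithmic Dependence on the Number of Players]\label{thm_log}
Let $\psi$ be a two-power rate. There are $M,m_1,m_2>0$, depending only on $\psi$ and $(\mu,L,\ell,K)$, such that the following holds for every $N\ge2$.
\begin{enumerate}
\item[(a)] With $a=N^{m_1}$ and $\zeta=N^{-m_2}$, the algorithm of Section \ref{sec_up} has $T\le M\ln N$.
\item[(b)] If $K\ge24L\max\{\ell^{-1},\ell^{-2}\}$, then $T_N^*(\psi)\ge M^{-1}\ln N$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The numbers $C$ and $1/\omega$ are bounded by fixed powers of $N$. For $m_1$ large enough, we therefore have $e(a)=\omega a\ge1$ and, by \eqref{times},
\[
T_1\le\frac{C(\omega a)^{1-\beta}}{A_2(\beta-1)}\le1 .
\]
With this $m_1$, the number $\Omega\sigma_0$ is bounded by a power of $N$. Since $\lambda$ does not depend on $N$, inequality \eqref{sum2} gives $S(\Omega\sigma_0)=O(\ln N)$. Finally,
\[
S(r)\le\frac{r^{1-\alpha}}{A_1(1-\alpha)(1-\lambda^{1-\alpha})},
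\]
so $NS(\ell\zeta\sigma_0)\le1$ for $m_2$ large enough. Adding the three terms proves (a).

(b) By \eqref{rescale}, we may assume $\ell=1$ and $K\ge24L$. Since $T_N^*(\psi)\ge T_\psi>0$, it is enough to treat large $N$. Consider an admissible controller that settles at time $T$. We may assume $T\le\ln N$. We use the construction of Section \ref{sec_hard} with
\[
R_0=N^{1/(2\beta)},\qquad p_k(u)=\tfrac12\sqrt{1+s_k(u)^2},\qquad e_k=2,
\]
for the finitely many indices $k$ with $R_k\ge4$.

We first verify \eqref{sens} for $J^m$, whose optimizer is $u^*=c_m$. Suppose that $k<m$ and $p_k(u)<2\rho$. Then $|s_k(u)|<4\rho$, so $|\phi_k(u)|\le4\bar\mu\gamma R_k\rho$. Since $|u^*-c_{k+1}|\le R_{k+1}$, we also have
\[
\tfrac34\gamma R_k\le s_k(u^*)\le|u-u^*|+4\rho .
\]
As $R_{k+1}\le R_k/16$, the sum of $\gamma R_k$ over these indices is at most $\frac32(|u-u^*|+4\rho)$. By \eqref{dev}, $|J^m-\Phi^m|\le24\bar\mu(|u-u^*|+\rho)\rho$, and \eqref{sens} follows.

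Next, we choose $q_k$. By Lemma \ref{lem_cover} in the Appendix, the set $\{\xi(t):t\le t_k,\ z(t)\le R_0\}$ traced by $\Sigma_k$ is covered by at most
\[
n_0=1+4R_0+2T\bar\psi(2R_0)=O(\sqrt N\ln N)
\]
balls of radius one. For large $N$ we have $n_0+1<N$. There is then a unit vector $q_k$ orthogonal to $c_k$ and to all the centers of these balls. We choose its sign so that (A) holds.

To prove (B), suppose that term $k$ is nonzero at some time $t<t_k$. At that time, $|u-c_k|<R_k$ and $\rho<\frac12(1+|s_k(u)|)\le R_0$. In particular $z\le R_0$, so $|q_k^\top(\xi-c_k)|\le1$ and $|s_k(u)|\le1+\rho$. It follows that $\rho<1+\rho/2$, that is, $\rho<2$. Hence $z<2$ and $|\xi-c_k|<R_k+2\le2R_k$. This means $x(t)\in Q_k$, contrary to $t<t_k$.

Now \eqref{incr} yields
\[
T\ge\tfrac16\,\tau(4,8)\cdot\#\{k\ge1:R_k\ge4\}\ge\tfrac16\,\tau(4,8)\Big(\frac{\ln(R_0/4)}{\ln(4/\gamma)}-1\Big).
\]
For large $N$, the right-hand side is at least a constant multiple of $\ln N$.
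\end{proof}

\begin{remark}
The upper bound is attained without communication, and the lower bound holds for centralized extremum seeking with a single cost. Under the condition in (b), communication therefore cannot improve the order of the settling time. The speed in (a) has a price: the excursion in \eqref{over} and the noise gain in \eqref{final} are bounded only by powers of $N$.
\end{remark}

\section{CONCLUSION}\label{sec_con}
Under Assumptions \ref{as_plant} and \ref{as_game}, the integral $I(\psi)$ decides whether an equilibrium can be reached exactly and in fixed time from cost measurements. It also gives the optimal settling time up to factors independent of $\psi$. The law that attains this bound needs no model, communication, potential, or small-gain condition, but it is time-varying and relies on a common clock. We have not treated unsynchronized players, constrained actions, or moving equilibria. The hard costs in the lower bounds are $\mathcal C^1$, but their gradients in $x$ are not uniformly Lipschitz, and we do not claim those bounds for smaller classes of costs.

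\section{APPENDIX}
Lemmas \ref{lem_step}--\ref{lem_sweep} use the setting of Theorem \ref{thm_up}.

\begin{lemma}\label{lem_step}
Let $X$ be a box, $v=v(X)$, $w\in X$, and $|w-v|\le\delta$. Suppose that each player either applies \eqref{update} at scale $\delta$ with $|g_i-F_i(w)|\le L\eps\delta$, or keeps $w_i$ and has $|X_i|\le\eps\delta$. Then the new base point satisfies $|w^+-v|\le\lambda\delta$.
\end{lemma}
\begin{proof}
Let $\hat w$ be the new base point computed without saturation. Each of its coordinates is within $\eps\delta$ of the corresponding coordinate of $\Pi_X(w-\eta F(w))$. For a player that updates, this follows from $\eta L\le1$. For the other players, both numbers lie in $X_i$. By Lemma \ref{lem_vi},
\[
|\hat w-v|\le(2\lambda-1)\delta+\sqrt N\eps\delta=\lambda\delta .
\]
Hence $|\hat w-w|\le2\delta$. The saturation is inactive, and $w^+=\hat w$.
\end{proof}

\begin{lemma}\label{lem_lag}
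For every noise signal, the following statements hold.
\begin{enumerate}
\item[(a)] In step $k$ of a sweep, the lag is at most $\Omega\delta_k$. At the end of each hold, it is at most $e(\delta_k)$.
\item[(b)] In step $k$ of Phase 2, the lag is at most $\Omega\sigma_k$. At the end of each hold, it is zero.
\item[(c)] After the first hold of the algorithm, the lag is at most $\Omega a$ in every survey, and in every sweep until some player takes part.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem_hold}, each hold of a survey ends with lag at most $e(a)\le a$. The next jump of the input is at most $\sqrt2a$. This proves (c), except for hold $0$ of the later surveys. Since $\delta_k\ge a$, it also proves (a) for all sufficiently negative $k$.

We continue by induction over the holds of the sweep. Within step $k$, the input jumps by at most $\sqrt2\eps\delta_k\le\delta_k$. Between steps $k-1$ and $k$, it jumps by at most $(\eps+2\sqrt N)\delta_{k-1}\le6\sqrt N\delta_k$. The preceding hold ends with lag at most $\delta_{k-1}\le2\delta_k$. Each hold of step $k$ thus starts with lag at most $\Omega\delta_k$, and Lemma \ref{lem_hold} gives (a). The same calculation with $k=0$ shows that the hold following a sweep starts with lag at most $\Omega a$. This completes (c).

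In particular, Phase 2 starts with lag at most $\Omega a\le\Omega\sigma_0$. Suppose that hold $0$ of step $k$ starts with lag at most $\Omega\sigma_k$. It then ends with zero lag. Each later hold of that step follows a jump of at most $\zeta\sigma_k$. It therefore starts with lag at most $\ell\zeta\sigma_k\le\Omega\sigma_k$ and ends with zero lag. The jump to step $k+1$ is at most $6\sqrt N\sigma_{k+1}$, which closes the induction and proves (b).
\end{proof}

\begin{lemma}\label{lem_sweep}
Let $\Delta=a+\nu/(La)$ and $D=6\Delta/\eps^2$. A sweep on a bounded box $X$ ends at a base point $w^+$ with
\[
|w^+-v|\le\max\Big\{D,\frac{|v-u^*|}{4\kappa}\Big\},\qquad v=v(X).
\]
\end{lemma}
\begin{proof}
Let $w^k$ be the base point at the start of step $k$, with $w^0=w^+$. Set $\delta_*=\max\{2\Delta/\eps,\ \theta|v-u^*|\}>a$, and let $k_*\le0$ be the smallest index with $\delta_{k_*}\le\delta_*$. We show that $|w^k-v|\le\delta_k$ for all $k\le k_*$. This is clear when $\delta_k$ exceeds the diameter of $X$.

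Suppose that it holds for some $k<k_*$, and write $\delta=\delta_k>\delta_*$. Since $|v-u^*|\le\delta/\theta$,
\[
K\big(1+|w^k-u^*|+\eps\delta+e(\delta)\big)e(\delta)\le K\Big(1+\frac{4\delta}{\theta}\Big)e(\delta)\le\frac{5K\omega\delta^2}{\theta}\le\frac{L\eps^2\delta^2}{8}.
\]
Also, $\Delta\ge2\sqrt{\nu/L}$ gives $\nu\le L\Delta^2/4\le L\eps^2\delta^2/16$. By \eqref{est} and Lemma \ref{lem_lag}(a), every player that takes part has $|g_i-F_i(w^k)|\le L\eps\delta$. Every other player has $|X_i|<\eps\delta$. Lemma \ref{lem_step} gives $|w^{k+1}-v|\le\delta_{k+1}$.

Thus $|w^{k_*}-v|\le\delta_*$. Whatever the later measurements are, the saturation limits the remaining motion to $2\sqrt N\delta_*/(1-\lambda)=2\delta_*/\eps$. Hence $|w^+-v|\le3\delta_*/\eps$, which is the stated bound.
\end{proof}

The last two lemmas concern solutions of \eqref{hard} with $z\ge0$ and a measurable, locally bounded input. Along such solutions, $\dot z=-\bar\psi(z)+\frac12|\dot\xi|$ almost everywhere.

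\begin{lemma}\label{lem_travel}
Let $t<t'$ and $0<e\le R$. If $|\xi(t')-\xi(t)|\ge2R$ and $z(t')\le e$, then $t'-t\ge\frac16\tau(2e,2R)$.
\end{lemma}
\begin{proof}
The function $W(s)=z(s)+\frac12|\xi(s)-\xi(t')|$ is absolutely continuous, and $\dot W\ge-\bar\psi(z)\ge-\bar\psi(W)$ almost everywhere. Since $W(t)\ge R$ and $W(t')\le e$, we obtain $t'-t\ge\int_e^Rdr/\bar\psi(r)=\frac16\tau(2e,2R)$.
\end{proof}

\begin{lemma}\label{lem_cover}
For $R\ge1$ and $T\ge0$, the set $\{\xi(t):0\le t\le T,\ z(t)\le R\}$ is covered by at most $1+4R+2T\bar\psi(2R)$ balls of radius one.
\end{lemma}
\begin{proof}
Let $Z=\{t\in[0,T]:z(t)<2R\}$. Almost everywhere, the derivative of $\min\{z,2R\}$ equals $\dot z$ on $Z$ and zero elsewhere. Hence
\[
\int_Z|\dot\xi|\,dt=2\int_Z\big(\dot z+\bar\psi(z)\big)\,dt\le4R+2T\bar\psi(2R).
\]
Take times $t<t'$ in $[0,T]$ with $z(t),z(t')\le R$ and $|\xi(t')-\xi(t)|\ge1$. We claim that $[t,t']$ contributes at least $1$ to the integral on the left. This is clear if $[t,t']\subset Z$. Otherwise, $z$ rises from at most $R$ to $2R$. Since $\dot z\le\frac12|\dot\xi|$, the contribution before $z$ first reaches $2R$ is at least $2R\ge1$.

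Ordering points by their visiting times, we see that a subset of the given set with mutual distances at least one has at most $1+4R+2T\bar\psi(2R)$ elements. A maximal such subset provides the centers of the balls.
\end{proof}

\end{document}
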